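# The Worst-Case Monotone Cost of a Lifted And/Or Schematic Is Exactly the Cost of Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Gogate bound the cost of lifted inference by the size of the search space of a lifted And/Or schematic. We ask how much of this cost any *monotone* method can avoid. Such a method uses additions, multiplications and positive powers, but no subtraction or division, and must work for all weights. For every schematic we construct a Markov logic network on which cached search uses exactly the minimum number of additions, at every domain size. Each formula has at most four logical variables besides the decomposers. The lower bound also holds for max-product computation of the MAP value and for approximation of the partition function within any finite factor. It yields a trade-off between cost and worst-case variance for Rao-Blackwellised samplers whose proposals do not depend on the weights. For MAP and finite-factor approximation, four variables are necessary: on a single cluster of unary predicates with two or three variables per formula, the optimal cost falls by one factor of the domain size, up to a logarithm.

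## 1 Introduction

Search-based lifted algorithms such as probabilistic theorem proving [2] branch on counts instead of individual atoms, and they solve identical subproblems once. Their cost is often polynomial in the domain size $n$, but the degree can be large. Smith and Gogate [1] made this cost predictable by introducing the *lifted And/Or schematic*, from which the size of the search space can be read off. For example, a cluster of $t$ unary predicates generates $\binom{n+2^t-1}{2^t-1}$ leaves.

This count describes one algorithm. It leaves open whether another conditioning order, a better cache or a new lifting rule would be cheaper. The hardness results of Jaeger [3] and Beame et al. [4] do not decide the question, because they address whether polynomial time is possible at all. Recent algorithms lower the degree for particular encodings [5] and interaction patterns [6], but these are upper bounds.

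We answer the question unconditionally for monotone circuits. Our contributions are as follows.

1. **Exact optimality.** Every schematic, as formalised in Section 3, has a Markov logic network with at most four counting variables per formula on which no monotone circuit saves a single addition over cached search (Theorem 4.4). Branching, nested decomposers and multiple domains are all allowed. The competing circuit need not follow the schematic, and it may err by any finite factor, uniformly over the weights.
2. **A limit on Rao-Blackwellisation.** On the same networks, an unbiased monotone sampler with weight-independent randomness can reduce the cost only by a proportional increase in its worst-case relative second moment (Theorem 5.1).
3. **A threshold at four variables.** For a single cluster of unary predicates, with two or three variables per formula, monotone MAP computation can save a factor of order $n/\log n$, and it cannot save more than order $n$ (Theorem 6.1).

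## 2 Background and Terminology

**Markov Logic.** A Markov logic network (MLN) is a finite set $F$ of quantifier-free formulas with weights $w\in\mathbb R^F$. A *world* $\omega$ assigns a truth value to each ground atom. Let $\Psi(\omega)\in\mathbb R^F$ list the number of true groundings of each formula. The partition function and its Newton polytope are
$$Z(w)=\sum_\omega e^{\langle w,\Psi(\omega)\rangle},\qquad P=\operatorname{conv}\{\Psi(\omega)\}.$$
The *MAP value* is the largest term of the sum.

**Monotone Circuits.** A *circuit* has inputs of the form $c\,e^{\langle w,p\rangle}$, with any $c>0$ and $p\in\mathbb R^F$. Its gates compute $g_1+g_2$, $g_1g_2$, or $g_1^\lambda$ for a real $\lambda>0$. We charge only for additions. A circuit may depend on the domain sizes but not on $w$.

Each gate $g$ has a finite *exponent set* $E_g$. This is $\{p\}$ for an input, and for the three kinds of gate it is, respectively,
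$$E_{g_1}\cup E_{g_2},\qquad E_{g_1}+E_{g_2},\qquad \lambda E_{g_1}.$$
Write $E$ for the exponent set of the output. By induction, $\log g(w)-\max_{p\in E_g}\langle w,p\rangle$ is a bounded function of $w$. A polytope is determined by its support function, so the following are equivalent:

- $\operatorname{conv}E=P$.
- The output is within some finite factor of $Z(w)$ for all $w$. The factor may depend on the domain sizes.
- Replacing additions by maxima, and the constants $c$ by 1, gives the MAP value for all $w$.

We then say that the circuit *captures* the MLN. In that case $E$ contains every vertex of $P$. By the same reasoning, if the output is at most a constant multiple of $Z$, then $E\subseteq P$.

**Earlier Lower Bounds.** Exact monotone bounds go back to Schnorr [7] and to Jerrum and Snir [8]. Gashkov [9] showed that an ordinary monotone circuit needs $N-1$ additions to compute a polynomial whose $N$ exponent vectors have distinct pairwise sums. Komarath, Pandey and Rahul [10] showed that treewidth determines the monotone complexity of homomorphism polynomials up to a constant factor. This is the closest propositional analogue of our result, and it gives each edge of the host graph its own variable.

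A lifted model differs in two ways. It has a fixed number of weights as $n$ grows, and its decomposers create powers whose exponent sets have many coinciding sums.

Hertrich and Stargalla [11] introduced the max-plus version of circuits with real powers. They proved exponential bounds for matchings and directed spanning trees, whose polytopes have growing dimension. Extension complexity also gives lower bounds [11, 12], but it is too weak here. Our simplest polytope, $\operatorname{conv}\{(k,k^2,k^3,k^4):0\le k\le n\}$, has extension complexity $O(\log^2 n)$ [13], whereas we show that it needs $n$ additions.

## 3 Schematics and Their Search Spaces

We use the following explicit form of the schematics of [1]. Evidence has already been shattered and substituted. This leaves disjoint blocks $\Delta_j$ of interchangeable objects, with sizes $\mathbf n=(n_j)$ and $n_j\ge1$.

**Definition** A *schematic* $S$ is a rooted forest of Or nodes. And nodes are implicit above the roots and between each node and its children. Each node $v$ has:

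- a list $X_v$ of *decomposer variables*, each ranging over a block, which extends its parent's list;
- its own predicate $R_v(X_v,y)$, where $y$ ranges over a block $\Delta_{j(v)}$;
- a *context* $K_v$ and a *cluster* $C_v=K_v\cup\{v\}$. The context is a subset of the parent's cluster, and is empty at a root.

A node that branches on a single atom is represented using a block of size one.

**Definition** An MLN *fits* $S$ if each formula is attached to a node $v$ and is a Boolean combination of atoms $R_u(X_u,z)$ with $u\in C_v$. Here $z$ ranges over $\Delta_{j(u)}$. It is either in $X_v\setminus X_u$ or is a *counting variable* of the formula. Groundings range over $X_v$ and the counting variables. A variable that does not appear in the formula merely rescales the weight.

**3.1 Stores and Keys.** Fix a world and an assignment $a$ to $X_v$. For $u\in C_v$, call $R_u(a|_{X_u},\cdot)$ the *row* of $u$. A *cell* of block $j$ is a truth assignment to the nodes $u\in C_v$ with $j(u)=j$. The rows place each object of $\Delta_j$ in one cell. The *store* at $(v,a)$ consists of:

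- the *histogram* $m$, which gives the number of objects in each cell of each block counted in $C_v$;
- the *tag* $\beta$, which gives the truth values under $a$ of all well-typed atoms $R_u(X_u,x)$ with $u\in C_v$ and $x\in X_v\setminus X_u$.

The *key* at $(v,a)$ is defined in the same way, with $K_v$ in place of $C_v$. A store *extends* its key, and the two have the same tag.

Let $\Sigma_v$ and $\Gamma_v$ be the sets of stores and keys that occur at $v$ in some world, and let $\Sigma$ be the disjoint union of the $\Sigma_v$. A store is *idle* if the row of $v$ is entirely false, and *active* otherwise. Each key has exactly one idle extension and at least one active extension.

**3.2 The Cost of Search.** A store $\sigma$ at $(v,a)$ determines three quantities.

1. The number $\mu(\sigma)>0$ of rows of $v$ that extend its key to $\sigma$. This is a product of binomial coefficients.
2. The vector $\psi(\sigma)\in\mathbb R^F$ that counts true groundings, with $X_v=a$, of the formulas attached to $v$.
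3. For each key $\kappa'$ of a child $u$, the number $\nu(\sigma,\kappa')$ of extensions of $a$ to $X_u$ that have key $\kappa'$. The child's histogram is a marginal of $m$, and $m$ records how many values of each new decomposer variable give each tag.

Given the rows of the ancestors, different children and different assignments to their decomposers give independent subproblems. By induction from the leaves, the value of a subproblem depends only on its key:
$$Z_v(\kappa)=\sum_{\sigma\text{ extends }\kappa}\mu(\sigma)\,e^{\langle w,\psi(\sigma)\rangle}\prod_{u\text{ child of }v}\ \prod_{\kappa'\in\Gamma_u}Z_u(\kappa')^{\nu(\sigma,\kappa')}.\tag{1}$$
The partition function is the product of the root values, each raised to the number of assignments to that root's decomposers.

Evaluating (1) once per key is cached lifted And/Or search. It is a circuit with
$$A(S,\mathbf n)=\sum_v\bigl(|\Sigma_v|-|\Gamma_v|\bigr)\tag{2}$$
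additions. This is the number of active stores, so it is at least half of $|\Sigma|$.

The numbers $|\Sigma_v|$ are the cluster leaf counts of [1], and their maximum is the induced lifted width. Write $W(n,k)=\binom{n+k-1}{k-1}$. Without decomposers, a cluster with $t_j$ predicates on block $j$ has $\prod_jW(n_j,2^{t_j})$ stores, as in Equations (1) and (2) of [1]. With one block, and one decomposer below $s\ge1$ of the cluster's $t$ predicates, it has $2^s\bigl(W(n,2^t)-W(n,2^t-2^{t-s})\bigr)$ stores, as in Theorem 2.2 of their supplement.

**Example** The schematic in Figure 1(c) of [1] counts a unary predicate, decomposes on $x$, and then counts a binary predicate. Its first node has $n+1$ stores and one key. Its second has $2\binom{n+3}{3}-2(n+1)$ stores and $2n$ keys. Hence $A=2\binom{n+3}{3}-3n-2$.

## 4 Complexity Analysis

Each addition contributes at most one dimension to the exponent sets of a circuit. Applied directly, this gives a weak bound, since $\dim P\le|F|$ for all domain sizes. We show that dimension can instead be measured in a much larger space, provided that the passage to this space is linear on three points at a time.

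**4.1 Locally Linear Labellings.** For $\xi,\xi'\in P$, let $L(\xi,\xi')$ be the linear space parallel to the smallest face of $P$ that contains both points.

**Definition** Let $U\subseteq P$ be finite. A labelling $\phi:U\to\mathbb R^d$ is *locally linear* if there are linear maps $\Lambda_{\xi\xi'}=\Lambda_{\xi'\xi}:L(\xi,\xi')\to\mathbb R^d$, for $\xi,\xi'\in U$, such that:

- $\Lambda_{\xi\xi'}(\xi-\xi')=\phi(\xi)-\phi(\xi')$;
- for any three points of $U$, not necessarily distinct, their three maps have a common linear extension to $\mathbb R^F$.

**Lemma 4.1** *Let $\phi$ be a locally linear labelling of a nonempty set $U$. Every circuit with $U\subseteq E\subseteq P$ has at least $\dim\operatorname{aff}\phi(U)$ additions.*

The proof is in Section A of the supplementary material.

**Example** Suppose that $U$ consists of $N$ pairwise adjacent vertices of $P$. Each edge determines its map, and three vertices are never collinear. Every labelling is therefore locally linear, and the lemma gives $N-1$ additions. Bondarenko used such cliques to bound a different class of procedures, the direct-type algorithms (see [14]). Our use of triples is modelled on the triangle arguments for Minkowski indecomposability [15].

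**4.2 The Saturated MLN.** For $r\ge1$, let $M_r(S)$ contain, at each node $v$, all conjunctions
$$\beta\wedge c_1(z_1)\wedge\dots\wedge c_s(z_s),\qquad 0\le s\le r.$$
Here $\beta$ is a truth assignment to the tag atoms, the $z_i$ are distinct counting variables, and $c_i(z_i)$ says that $z_i$ lies in cell $c_i$. This MLN fits $S$ and does not depend on $\mathbf n$. For clausal form, negate every formula and its weight. This multiplies $Z$ by a single circuit input and changes none of our bounds.

A *group* is the set of stores with a given node and tag. The conjunction above has $m(c_1)\cdots m(c_s)$ true groundings on its group, and none elsewhere. Consequently:

> **(P)** Any function on $\Sigma$ that is a polynomial in $m$ of degree at most $r$ on each group equals $\langle w,\psi(\cdot)\rangle$ for some $w$.

Let $y_\sigma(\omega)$ be the number of assignments whose store in $\omega$ is $\sigma$. Then $\Psi(\omega)=\sum_\sigma y_\sigma(\omega)\psi(\sigma)$. Let $\phi(\omega)$ be the vector of the numbers $y_\sigma(\omega)$ for active $\sigma$. It has $A=A(S,\mathbf n)$ coordinates.

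**4.3 Test Worlds.** From now until the end of Section 5, let $r\ge4$. We choose $A+1$ *test worlds*. The first is the all-false world.

There is one further test world $\omega_\sigma$ for each active store $\sigma$. Let $v$ be its node, and fix a world and an assignment $a$ with store $\sigma$. These select one row for $v$ and one for each of its ancestors. Define $\omega_\sigma$ as follows.

- For each proper ancestor $u$ of $v$, every row of $R_u$ is a copy of the selected row.
- At $v$, assignments with the same tag as $\sigma$ receive the selected row. All other rows of $R_v$ are false.
- All other predicates are false.

Tags at $v$ depend only on proper ancestors, so this is well defined. The assignment $a$ still has store $\sigma$.

Thus $\phi(\omega_\sigma)$ is positive at $\sigma$, and its other nonzero coordinates belong to proper ancestors of $v$. Ordered by depth, these vectors form a triangular matrix with positive diagonal. The all-false world has label zero. **The $A+1$ labels are therefore affinely independent.**

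At a proper ancestor of $v$, all assignments have the same histogram. So in each group, a test world either uses only idle stores, or uses one active store and nothing else.

For a test world $\omega$, define $q_\omega:\Sigma\to\mathbb R_{\ge0}$ group by group:
$$q_\omega=\begin{cases}\|m-m^*\|^2&\text{if }\omega\text{ uses an active store of the group, with histogram }m^*,\\ \text{the number of true atoms in the node's row}&\text{otherwise.}\end{cases}$$
On each group this is a polynomial in $m$ of degree at most two. Its zero set $T_\omega$ contains every store used by $\omega$. Within a group, $T_\omega$ is either one active store or the set of all idle stores. In particular, $T_\omega$ contains at most one extension of each key.

**Lemma 4.2** *For every test world $\omega$, the point $\Psi(\omega)$ is a vertex of $P$.*

Proof: Use (P) to choose $w$ representing $q_\omega$. Then $\langle w,\Psi(\omega')\rangle\ge0$ for every world $\omega'$. Equality holds exactly when $\omega'$ uses only stores in $T_\omega$, as $\omega$ does.

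All such worlds have the same counts $y_\sigma$, by induction from the roots. Indeed, the number of assignments with a given key is fixed at a root, and elsewhere it is determined by the parent's counts through $\nu$. All these assignments must take the key's only extension in $T_\omega$. Hence $\Psi(\omega)$ is the unique minimiser of $\langle w,\cdot\rangle$ on $P$. ∎

**Lemma 4.3** *The test worlds have distinct images under $\Psi$, and the labelling $\Psi(\omega)\mapsto\phi(\omega)$ of these images is locally linear.*

Proof: Take test worlds $\omega_1,\omega_2,\omega_3$, and write $q_i$, $T_i$ and $\xi_i=\Psi(\omega_i)$.

The product $q_iq_j$ is nonnegative, has degree at most four on each group, and vanishes exactly on $T_i\cup T_j$. By (P), it exposes a face of $P$ that contains $\xi_i$ and $\xi_j$. This face is the convex hull of the images of worlds that use only stores in $T_i\cup T_j$. Therefore
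$$L(\xi_i,\xi_j)\subseteq\operatorname{span}\{\psi(\tau):\tau\in T_i\cup T_j\}.\tag{3}$$

Let $T=T_1\cup T_2\cup T_3$, and let $\sigma\in T$ be active. On the group of $\sigma$, let $h_\sigma$ be the product of those $q_i$ for which $\sigma\notin T_i$. Set $h_\sigma=0$ on all other groups. There are at most two factors, so the degree is at most four, and $h_\sigma(\sigma)>0$.

Now let $\tau\in T\setminus\{\sigma\}$ lie in the same group, say $\tau\in T_i$. Then $\sigma\notin T_i$, because an active member of $T_i$ is its only member in that group. So $q_i$ is a factor of $h_\sigma$, and $h_\sigma(\tau)=0$.

Using (P), take the functions $h_\sigma/h_\sigma(\sigma)$ as coordinates of a linear map $\Lambda:\mathbb R^F\to\mathbb R^A$, with the remaining coordinates zero. For $\tau\in T$,
$$\Lambda\psi(\tau)=\begin{cases}\text{the unit vector at }\tau&\text{if }\tau\text{ is active},\\0&\text{if }\tau\text{ is idle.}\end{cases}\tag{4}$$
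Hence $\Lambda\xi_i=\phi(\omega_i)$. Distinct test worlds have distinct labels, so they have distinct images.

By (3) and (4), the restriction of $\Lambda$ to $L(\xi_i,\xi_j)$ depends only on the pair $\{\omega_i,\omega_j\}$. These restrictions are the required maps, and $\Lambda$ is their common extension. ∎

**4.4 Overall Complexity.**

**Theorem 4.4** *Let $S$ be a schematic and let $\mathbf n$ be any block sizes. Cached search computes the partition function of every MLN that fits $S$ with $A(S,\mathbf n)$ additions. For $r\ge4$, every monotone circuit that captures $M_r(S)$ has at least $A(S,\mathbf n)$ additions.*

Proof: The upper bound is (2). By Lemma 4.2, the exponent set of a capturing circuit contains the image of every test world. These images carry $A+1$ affinely independent labels, and the labelling is locally linear by Lemma 4.3. Apply Lemma 4.1. ∎

For exact inference, branching on the weights almost never helps. Suppose that an algorithm performs arbitrary tests on $w$ and then evaluates one of countably many circuits. Each circuit is real analytic in $w$. One with fewer than $A$ additions differs from $Z$, so it agrees with $Z$ only on a null set. An exact algorithm of this kind therefore uses at least $A$ additions on $M_r(S)$ for almost every $w$.

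## 5 An Application: Limits of Rao-Blackwellised Sampling

A *circuit sampler* draws a circuit from a countably supported distribution that does not depend on $w$, and returns its value $\hat Z(w)$. It is *unbiased* if $\mathbb E\hat Z(w)=Z(w)$ for all $w$.

Rao-Blackwellised lifted importance sampling [1] has this form for every complexity bound and every fixed number of samples, provided that the proposal ignores the weights. The uniform proposal used in the experiments of [1] is an example.

**Theorem 5.1** *Let $r\ge4$. Suppose that an unbiased circuit sampler for $M_r(S)$ uses $c$ additions in expectation, and let $\rho=\sup_w\mathbb E[\hat Z(w)^2]/Z(w)^2$. Then*
$$(c+1)\,\rho\ \ge\ A(S,\mathbf n)+1.$$

Proof: We may assume $\rho<\infty$. A circuit drawn with probability $\pi>0$ has value at most $Z/\pi$, so its exponent set satisfies $E\subseteq P$.

Let $\xi$ be the image of a test world, and let $G$ be the event $\xi\in E$. Choose $w$ whose unique maximiser on $P$ is $\xi$, and put $Y_s=\hat Z(sw)/Z(sw)$. Outside $G$, we have $Y_s\to0$ as $s\to\infty$. The $Y_s$ have bounded second moments, so they are uniformly integrable, and $\mathbb E[Y_s\mathbf 1_{G^c}]\to0$. By Cauchy–Schwarz,
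$$1=\mathbb EY_s\le\sqrt{\rho\Pr(G)}+o(1).$$
Thus $\Pr(G)\ge1/\rho$, and $E$ contains at least $(A+1)/\rho$ test images in expectation. By Lemma 4.1, a circuit containing $k$ of them has at least $k-1$ additions. ∎

Exact search attains equality. A sampler with $c+1\le\varepsilon(A+1)$ has worst-case relative variance at least $1/\varepsilon-1$, wherever it switches from sampling to exact inference.

**Example** The *flat* schematic $S_t$ is a path of $t\ge1$ unary predicates over one block of size $n$, with all ancestors in every context. Put $D=2^t-1$ and $N=\binom{n+D}{D}$. The sum (2) telescopes to $N-1$, and $Z$ is a sum of $N$ circuit inputs, one per histogram.

Choose $k$ of these terms uniformly without replacement, and multiply their sum by $N/k$. This estimator is unbiased and never exceeds $(N/k)Z$, so $\rho\le N/k$. For flat schematics, Theorem 5.1 is therefore tight at every integer cost from $0$ to $N-1$.

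## 6 Models with Fewer Counting Variables

The proof of Theorem 4.4 multiplies two quadratics, which requires four variables. Flat schematics show that this requirement is real.

**Theorem 6.1** *Fix $t\ge1$, and let $D$ and $N$ be as above. The least number of additions in a monotone circuit that captures $M_r(S_t)$ is:*

| Counting variables | Additions |
|---|---|
| $r=1$ | exactly $D$ |
| $r=2,3$ | at least $N/(2n+2)=\Omega(n^{D-1})$ and at most $O(n^{D-1}\log(n+1))$ |
| $r\ge4$ | exactly $N-1=\Theta(n^D)$ |

The upper bound in the middle row rests on the next lemma, proved in Section B of the supplementary material. Let $\gamma(k)=(1,k,k^2,k^3)$.

**Lemma 6.2** *For every nonempty finite interval $I$ of integers, there is a circuit with $O(\log|I|)$ additions and $\operatorname{conv}E=\operatorname{conv}\gamma(I)$.*

Bogomolov et al. [13] gave extended formulations of logarithmic size for these polytopes. The lemma achieves the same order with circuits, which are a more restrictive model.

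Proof of Theorem 6.1: In $S_t$, the vector $\Psi$ depends only on the full histogram $m$. The functions $\langle w,\Psi(m)\rangle$ are exactly the polynomials in $m$ of degree at most $r$.

For $r=1$, the polytope is a $D$-simplex. Adding its vertices takes $D$ additions, and Lemma 4.1 with the identity labelling gives the matching bound. The case $r\ge4$ is Theorem 4.4.

For $r=2,3$, partition the histograms into $\binom{n+D-1}{D-1}$ segments, along each of which only the first two cell counts vary. On a segment, $\Psi$ is a linear image of $\gamma(k)$, where $k$ is the first count. Applying a linear map to the input exponents of a circuit applies it to every exponent set. So Lemma 6.2 handles each segment with $O(\log(n+1))$ additions, and we add the results. The lower bound is proved in Section C. ∎

The saving in the middle row concerns MAP and finite-factor approximation. For $r\ge2$, the sum $\Psi(m)+\Psi(m')$ determines $m+m'$ and $(m-m')(m-m')^{\mathsf T}$, and hence the pair $\{m,m'\}$. Gashkov's theorem [9] then shows that exact evaluation by an ordinary monotone circuit still takes $N-1$ additions.

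## 7 Conclusions and Future Work

In the worst case over MLNs that fit a given schematic, the cost of lifted search cannot be improved by any monotone circuit. Even one saved addition must come from additional structure in the formulas or weights, or from operations outside the model, such as subtraction or division. Using at most three variables per formula is one such structure. For MAP on flat schematics, it is worth one factor of $n$, up to a logarithm.

Our bounds do not cover fixed numerical weights or proposals adapted to the weights. We also leave open the cost of general schematics with two or three counting variables, and the logarithmic gap in Theorem 6.1.

# Supplementary Material

## A Proof of Lemma 4.1

**A.1 Visits.** Fix a circuit with $E\subseteq P$. We adapt the usual device of following a monomial down a circuit [8]. A *visit* to gate $g$ is a pair $(\xi,p)\in P\times E_g$ such that
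$$\xi+\lambda(E_g-p)\subseteq P\quad\text{for some }\lambda>0.$$
For each $\xi\in E$, the pair $(\xi,\xi)$ visits the output. A visit $(\xi,p)$ to $g$ passes to its predecessors as follows.

- If $g=g_1+g_2$, then $p\in E_{g_i}\subseteq E_g$ for some $i$, and $(\xi,p)$ visits $g_i$.
- If $g=g_1g_2$, write $p=p_1+p_2$ with $p_i\in E_{g_i}$. Since $E_{g_i}-p_i\subseteq E_g-p$, the pair $(\xi,p_i)$ visits $g_i$ for both $i$.
- If $g=g_1^\theta$, then $(\xi,p/\theta)$ visits $g_1$.

Any two visits $(\xi,p)$ and $(\xi',p')$ to the same gate satisfy
$$p-p'\in L(\xi,\xi').\tag{5}$$
To see this, choose $w$ whose minimisers on $P$ form the smallest face containing $\xi$ and $\xi'$. Since $\xi+\lambda(p'-p)\in P$, we have $\langle w,p'-p\rangle\ge0$. The other visit gives the reverse inequality. Hence $\xi+\lambda(p'-p)$ lies in that face, which proves (5).

**A.2 Counting Dimensions.** Consider only visits whose first component is in $U$. For visits $\alpha=(\xi,p)$ and $\alpha'=(\xi',p')$ to one gate, define
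$$\delta(\alpha,\alpha')=\Lambda_{\xi\xi'}(p-p').$$
This is well defined by (5). For three visits to one gate, the common linear extension gives
$$\delta(\alpha,\alpha'')=\delta(\alpha,\alpha')+\delta(\alpha',\alpha'').\tag{6}$$

Let $H_g$ be the span of all values of $\delta$ at $g$. At an input, $H_g=0$. By the rules in A.1 and linearity, $H_g\subseteq H_{g_1}+H_{g_2}$ at a product and $H_g\subseteq H_{g_1}$ at a power.

At an addition, every visit passes to $g_1$ or to $g_2$. If all pass to the same predecessor $g_i$, then $H_g\subseteq H_{g_i}$. Otherwise, fix visits $\alpha_1$ and $\alpha_2$ to $g$ that pass to $g_1$ and $g_2$ respectively. If $\alpha$ passes to $g_1$ and $\alpha'$ passes to $g_2$, then (6) gives
$$\delta(\alpha,\alpha')=\delta(\alpha,\alpha_1)+\delta(\alpha_1,\alpha_2)+\delta(\alpha_2,\alpha').$$
Hence $H_g\subseteq H_{g_1}+H_{g_2}+\mathbb R\,\delta(\alpha_1,\alpha_2)$.

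Process the gates in topological order. The sum of the spaces $H_g$ seen so far grows only at additions, and by at most one dimension at each. At the output it contains $\phi(\xi)-\phi(\xi')$ for all $\xi,\xi'\in U$. ∎

## B Proof of Lemma 6.2

Let $B=384$. A circuit *tabulates* an interval $I$ with $|I|\ge B$ if, for each residue $i$ modulo $B$, it has a gate whose exponent set has convex hull
$$\operatorname{conv}\{\gamma(k):k\in I,\ k\equiv i\ (\mathrm{mod}\ B)\}.$$
Translating $k$ acts linearly on $\gamma(k)$, so the cost of tabulation depends only on $|I|$.

We show that a tabulation of $I=[a,b]$ gives, with $O(1)$ further additions, a tabulation of
$$J=[2a-B-2,\ 2b+B+2+\theta],\qquad\theta\in\{0,1\}.$$
We have $|J|=2|I|+2B+3+\theta$. Every length of at least $4B+3$ therefore arises from an admissible interval less than half as long. Shorter intervals are handled directly. Adding the $B$ gates at the end then proves the lemma.

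**B.1 The Doubling Step.** We use the subdivision weights for cubic B-splines [16]. For a cubic $f$, scalar or vector valued, put $\tilde f=f-\frac12f''$.

The vector $\tilde\gamma(2k)$ is a linear image of $\gamma(k)$. Apply this linear map to the input exponents of the given circuit. For each even residue $c$ modulo $2B$, we obtain a gate $g_c$ whose hull is generated by the points $\tilde\gamma(x)$ with $x\in[2a,2b]$ and $x\equiv c\pmod{2B}$.

For each residue $c$ modulo $2B$, choose offsets $\epsilon_s$ and weights $\lambda_s$ as follows.

- If $c$ is even, use offsets $(-2,0,2)$ and weights $(\frac18,\frac34,\frac18)$.
- If $c$ is odd, use offsets $(-1,1)$ and weights $(\frac12,\frac12)$.

Form $g'_c=\prod_s g_{c+\epsilon_s}^{\lambda_s}$, which costs no additions. Its hull is generated by the points
$$\zeta=\sum_s\lambda_s\tilde\gamma(y_s+\epsilon_s),\qquad y_s\equiv c\ (\mathrm{mod}\ 2B),\quad y_s+\epsilon_s\in[2a,2b].\tag{7}$$

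In both cases the offsets have mean 0, variance 1 and third moment 0. If all $y_s$ equal $y$, Taylor's formula gives $\zeta=\tilde\gamma(y)+\frac12\tilde\gamma''(y)=\gamma(y)$. So the hull contains $\gamma(y)$ for every $y\equiv c\pmod{2B}$ in $[2a+2,2b-2]$.

Let $G=\{k\in J:k\equiv c\pmod B\}$. We show in B.2 that every point (7) lies in $\operatorname{conv}\gamma(G)$. The required gate for residue $i$ is then $g'_i+g'_{i+B}$, plus one input with exponent $\gamma(k)$ for each $k\equiv i\pmod B$ in $J\setminus[2a+2,2b-2]$. Over all residues, this takes at most $3B+9$ additions.

**B.2 The Mixed Points Stay Inside.** Suppose that the $y_s$ in (7) are not all equal. All points involved have first coordinate 1. By separation, it suffices to prove
$$\sum_s\lambda_s\tilde f(y_s+\epsilon_s)\ge0$$
for every polynomial $f$ of degree at most three that is nonnegative on $G$.

Let $f^*=\max_sf(y_s)$. Fix $s$, and choose $s'$ with $y_{s'}\ne y_s$. Write $y_{s'}=y_s\pm dB$ with an integer $d\ge2$. With the same sign, set
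$$h(x)=f(y_s\pm Bx),\qquad Q=h(0)+h(d)\le2f^*.$$
By the choice of $J$, the cubic $h$ is nonnegative at $-1,0,1,d,d+1$. Its fourth divided difference at these points vanishes, which says
$$\frac{d}{2(d+2)}h(-1)+\frac{d+1}{2(d-1)}h(1)+\frac{h(d+1)}{d+2}=h(0)+\frac{h(d)}{d-1}.$$
The right side is at most $Q$. Hence $0\le h(-1)\le4Q$ and $0\le h(1)\le2Q$.

Write $h(x)=h(0)+h_1x+h_2x^2+h_3x^3$. The values at $0$ and $\pm1$ give $|h_2|\le3Q$ and $|h_1+h_3|\le2Q$. Moreover,
$$h(d)-h(0)=(h_1+h_3)d+h_2d^2+h_3(d^3-d).$$
It follows that
$$|h_3|\le\frac{1+2d+3d^2}{d^3-d}\,Q\le3Q,\qquad |h_1|\le5Q.$$

The argument $y_s+\epsilon_s$ corresponds to some $x$ with $|x|\le2/B$. Therefore
$$|\tilde f(y_s+\epsilon_s)-f(y_s)|\le|h(x)-h(0)|+\frac{|h''(x)|}{2B^2}\le\frac{22Q}{B}+\frac{12Q}{B^2}\le\frac{48f^*}{B}=\frac{f^*}{8}.$$
Every weight is at least $\frac18$ and every $f(y_s)$ is nonnegative, so $\sum_s\lambda_sf(y_s)\ge f^*/8$. Since the weights sum to 1, the required inequality follows. ∎

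## C The Lower Bound for Two and Three Variables

Let $r\in\{2,3\}$, and fix a circuit that captures $M_r(S_t)$. We show that the histograms can be covered by two lines per addition.

**C.1 Faces over Lines.** The squared distance to a histogram $m$ is a quadratic, so $\Psi$ is injective and each $\Psi(m)$ is a vertex. For a line $\ell$ in histogram space, let $\Pi_\ell$ be the span of the differences $\Psi(k)-\Psi(k')$ over histograms $k,k'\in\ell$. The squared distance to $\ell$ is also a quadratic, so
$$L(\Psi(m),\Psi(m'))\subseteq\Pi_\ell\qquad\text{for histograms }m,m'\in\ell.\tag{8}$$

If distinct lines $\ell$ and $\ell'$ meet, then $\Pi_\ell\cap\Pi_{\ell'}=0$. To see this, let $\eta$ lie in both spaces, and take any $w$, representing a polynomial $f$. Compose $f$ with an affine projection onto $\ell$ that collapses $\ell'$ to a point. The result has degree at most $r$, so some $w'$ represents it. It agrees with $f$ on $\ell$ and is constant on $\ell'$. Thus $\langle w,\eta\rangle=\langle w',\eta\rangle=0$. As $w$ was arbitrary, $\eta=0$.

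**C.2 Live Gates.** Let $V_g$ be the set of histograms $m$ such that some pair $(\Psi(m),p)$ visits $g$. Since $\Psi(m)$ is a vertex, (5) shows that $p$ is unique. Denote it by $p_g(m)$. Call $g$ *live* if $p_g$ takes at least two values.

*If $g$ is live and $V_g$ is not contained in a line, then $p_g$ is injective.* Suppose instead that $p_g(m)=p_g(m')$ with $m\ne m'$, and let $\ell$ be the line through them.

Take any $k\in V_g\setminus\ell$. By (5) and (8), the vector $p_g(k)-p_g(m)=p_g(k)-p_g(m')$ lies in the spaces $\Pi$ of two distinct lines through $k$. It is therefore zero. Applying the same argument to the pair $k,m$ shows that the remaining points of $V_g\cap\ell$ also have value $p_g(m)$. So $p_g$ is constant, a contradiction.

**C.3 Covering by Lines.** Process the gates in topological order, maintaining a family of lines that covers $V_g$ for every live gate seen so far.

- An input is never live.
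- A live product or power has a live predecessor $g_i$ with $V_g\subseteq V_{g_i}$, by A.1. No new line is needed.
- At a live addition with $V_g$ collinear, add one line.
- At any other live addition, $p_g$ is injective. Split $V_g$ into two parts according to the predecessor to which each visit passes. A part with at least two points makes that predecessor live, so it is already covered. A part with one point needs one new line.

We have used at most two lines per addition. The output is live and is visited by all $N$ histograms. A line contains at most $n+1$ histograms, since some coordinate takes distinct values in $\{0,\dots,n\}$ along it. The circuit therefore has at least $N/(2n+2)$ additions. ∎
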